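# A DIMENSION-FREE MEASUREMENT BOUND FOR SPARSE RECOVERY WITH ORTHOGONAL LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract** The best known guarantees for orthogonal least squares (OLS) use $\mathcal O(K\log\frac nK)$ measurements to recover all $K$-sparse signals in $\mathbb R^n$. We show that the dependence on $n$ can be removed by choosing the matrix. For $m=8K\lceil\log_2(K+1)\rceil+4K+1$ and every $n\ge m$, we construct an $m\times n$ matrix with unit columns on which unmodified OLS, in exact arithmetic, recovers every $K$-sparse signal from noiseless measurements in fewer than $m$ iterations. This is optimal up to a factor $\mathcal O(\log K)$. Basis pursuit is known to admit no bound independent of $n$ when $K\ge2$. We prove the same for orthogonal matching pursuit, whatever the matrix and the number of iterations. Our matrices are extremely ill-conditioned, and the accompanying noise bound has a constant that depends on the matrix.

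**Key words** Sparse signal recovery; orthogonal least squares (OLS); forward stepwise regression; number of measurements; Puiseux series

**2010 MR Subject Classification** 94A12; 65F22; 14P10

## 1 Introduction

Orthogonal least squares (OLS) [1], known in statistics as forward stepwise regression, is a greedy method for estimating a $K$-sparse vector $\mathbf x\in\mathbb R^n$ from

$$\mathbf y=\mathbf A\mathbf x+\mathbf w,\tag{1.1}$$

where $\mathbf A\in\mathbb R^{m\times n}$ and $\mathbf w$ is noise. Each iteration adds the column that gives the best least squares fit together with the columns already chosen (see Table 1). OLS is the single-selection case of multiple orthogonal least squares (MOLS) [2]. Its closest relative is orthogonal matching pursuit (OMP) [3], which adds the column most correlated with the residual.

**Table 1** The OLS algorithm

| Step | Operation |
|---|---|
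| Input | $\mathbf A$, $\mathbf y$, number of iterations $k_{\max}$ |
| Initialize | $T^0=\emptyset$, $\mathbf x^0=\mathbf 0$, $\mathbf r^0=\mathbf y$ |
| Loop | for $k=0,\dots,k_{\max}-1$, perform the next four steps |
| Identify | $u_k\in\arg\min_{u\notin T^k}\lVert\mathbf P^\perp_{T^k\cup\{u\}}\mathbf y\rVert_2$, with ties broken arbitrarily |
| Enlarge | $T^{k+1}=T^k\cup\{u_k\}$ |
| Estimate | $\mathbf x^{k+1}=\arg\min_{\mathrm{supp}(\mathbf v)\subseteq T^{k+1}}\lVert\mathbf y-\mathbf A\mathbf v\rVert_2$ |
| Update | $\mathbf r^{k+1}=\mathbf y-\mathbf A\mathbf x^{k+1}$ |

Uniform guarantees for OLS are usually expressed through the restricted isometry property (RIP).

**Definition 1.1** ([4]) The restricted isometry constant $\delta_K$ of $\mathbf A$ is the least $\delta\ge0$ such that $\big|\|\mathbf A\mathbf v\|_2^2-\|\mathbf v\|_2^2\big|\le\delta\|\mathbf v\|_2^2$ for all $K$-sparse $\mathbf v$.

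For unit columns, $K$ iterations of OLS suffice when $\delta_{K+1}<1/\sqrt{K+1}$ [5], and the optimal threshold was found in [6]. After Zhang's analysis of OMP [7], thresholds independent of $K$ were obtained by allowing $\mathcal O(K)$ iterations [8–10]. For example, the MOLS result of Li and Zhang [10] specializes to $6K$ iterations of OLS under $\delta_{7K}\le0.094$. Random matrices meet such conditions [11] with

$$m=\mathcal O\Big(K\log\frac nK\Big).\tag{1.2}$$

To our knowledge, no smaller order was known for uniform recovery by OLS on any family of matrices.

The recovery problem itself needs no logarithm. For $n\ge2K$, exactly $2K$ noiseless measurements are necessary and sufficient, and Prony's algebraic method attains this number [12, Chapter 2]. Basis pursuit does need it. If $m<n$, $2s<n$, and every $2s$-sparse $\mathbf x$ minimizes $\|\mathbf v\|_1$ subject to $\mathbf A\mathbf v=\mathbf A\mathbf x$, then [13, Lemma 2.4]

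$$m\ge\frac{s}{\ln9}\ln\frac n{4s}.\tag{1.3}$$

In a discussion of Gaussian measurements, Wang, Kwon, Li and Shim [14, Remark 3] asked whether conventional recovery algorithms can dispense with the factor $\log\frac nK$.

In this paper we study that question when the matrix may be chosen freely. Theorem 2.2 shows that, in exact arithmetic and on a suitable matrix, OLS recovers all $K$-sparse signals from

$$m=8K\lceil\log_2(K+1)\rceil+4K+1\tag{1.4}$$

noiseless measurements, however large $n$ is. No assumption is made on the signs, sizes or positions of the nonzero entries. Theorem 2.4 shows that, for $K\ge2$, OMP needs at least a constant times $K\log\frac nK/\log K$ measurements on every matrix.Section 2 describes the matrix and states the results. Section 3 proves Theorem 2.2, using lemmas collected in Appendices B–E, and Section 4 concludes. Appendix A treats OMP.

**Notation:** Let $\Omega=\{1,\dots,n\}$, $T=\mathrm{supp}(\mathbf x)$ and $F^k=T\setminus T^k$. The vector $\mathbf x_S$ agrees with $\mathbf x$ on $S$ and is zero elsewhere. We write $\mathbf A_j$ for a column, $\mathbf A_S$ for the columns in $S$, and $\mathbf A_{H,S}$ for the submatrix with rows $H$ and columns $S$. The projector onto the orthogonal complement of $\mathrm{span}(\mathbf A_S)$ is $\mathbf P_S^\perp$. A *run* is any sequence of selections that the algorithm permits.

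## 2 Sparse Recovery With OLS

### 2.1 Observations

The OLS rule amounts to maximizing $|\langle\mathbf A_u,\mathbf r^k\rangle|/\|\mathbf P^\perp_{T^k}\mathbf A_u\|_2$, whereas OMP maximizes the numerator alone [2, 15, 16]. In particular, rescaling the columns does not change the selections of OLS. An RIP analysis keeps the denominator close to one. We use the fact that it may be arbitrarily small.

Suppose that the rows of the matrix carry rapidly decreasing weights. Least squares then behaves like Gaussian elimination, as in the classical method of weighting [17]. Each iteration looks at the first two rows not yet eliminated. It selects the column whose ratio of entries in these rows is closest to the corresponding ratio for $\mathbf y$. If the entries grow quickly along each row, one true column tends to dominate both rows, and OLS selects it.

The obstacle is cancellation between true columns. OLS seeks a small residual, so its selections can preserve a cancellation for many iterations. We therefore insert, at regular intervals, a row that grows more slowly than all earlier rows. After each insertion, a further deep cancellation costs the signal one degree of freedom (Lemma D.3).

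**Definition 2.1** Given $K\ge1$, put

$$L=\lceil\log_2(K+1)\rceil,\qquad D=4L+2,\qquad m=2KD+1,$$

in agreement with (1.4). For $n\ge m$, put $b=n+1$ and $E=3b^m$. For $0\le i<m$, define

$$c_i=2K-\lfloor i/D\rfloor,\qquad h_i=\begin{cases}c_i,&D\mid i,\\ c_i+i,&D\nmid i.\end{cases}\tag{2.1}$$

Given real numbers $g=(g_{hj})_{0\le h<m,\ j\in\Omega}$ and $q>1$, let

$$B_{hj}=g_{hj}\,q^{\,jb^h},\qquad A_{ij}=q^{-iE}B_{h_i,j}.\tag{2.2}$$

We call $h_i$ the *height* of row $i$. The first $k+1$ heights form the interval

$$H_k=\{h_0,\dots,h_k\}=\{c_k,c_k+1,\dots,c_k+k\},$$

and $H_{m-1}=\{0,\dots,m-1\}$. Every $D$-th row extends this interval downward, and the other rows extend it upward.

### 2.2 Main Results

**Theorem 2.2** Let $K\ge1$, let $m$ be given by (1.4), and let $n\ge m$. Suppose that the $g_{hj}$ are algebraically independent over $\mathbb Q$. For all sufficiently large $q$, the matrix $\mathbf A$ in (2.2) has the following properties.

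(i) If $\mathbf x\in\mathbb R^n$ is $K$-sparse and $\mathbf w=\mathbf 0$, every run of OLS reaches $\mathbf r^k=\mathbf 0$ for some $k\le m-1$, and $\mathbf x^k=\mathbf x$ at the first such $k$.

(ii) There is a constant $\xi$, depending on $\mathbf A$, such that for every $K$-sparse $\mathbf x$, every $\mathbf w\in\mathbb R^m$ and every run,

$$\|\mathbf x^{m-1}-\mathbf x\|_2\le\xi\|\mathbf w\|_2.\tag{2.3}$$

Both properties remain true after the columns are normalized.

**Proof** See Section 3. □

The hypothesis on $g$ holds almost surely for independent Gaussian entries. Hence only the variances need to be designed.

**Corollary 2.3** Let $K,m,n$ be as in Theorem 2.2, and let $\eta>0$. There are numbers $\sigma_{ij}>0$ such that, with probability at least $1-\eta$, an $m\times n$ matrix with independent $\mathcal N(0,\sigma_{ij}^2)$ entries has property (i).

**Proof** Take the $g_{hj}$ to be independent standard Gaussian variables. For fixed $q$, the set of $g$ satisfying (i) is semialgebraic, hence measurable. Its indicator tends to one almost surely as $q\to\infty$, so its probability tends to one. □

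The next theorem shows that the denominator in the OLS rule is essential.

**Theorem 2.4** Let $2\le K\le n$, let $s=\lfloor K/2\rfloor$, and let $\mathbf A\in\mathbb R^{m\times n}$ be arbitrary. Suppose that, for every $K$-sparse $\mathbf x$, some run of OMP on $\mathbf A\mathbf x$, stopped when the residual vanishes, selects all of $\mathrm{supp}(\mathbf x)$. Then

$$m\ge\frac{s\ln(n/s)}{\ln(K+1)}.\tag{2.4}$$

**Proof** See Appendix A. □

**Remark 2.5** (Comparison with [5–10]) These works cover every matrix with the stated RIP, while Theorem 2.2 concerns a designed family. In return, (1.4) does not contain $n$. It has smaller order than (1.2) whenever $\log n/\log K\to\infty$.

**Remark 2.6** (Comparison with [12, 13]) The bound (1.4) is within a factor $\mathcal O(\log(K+1))$ of the $2K$ measurements that every decoder needs. For $K\ge2$, it falls below the basis pursuit lower bound (1.3) once $n\ge K^C$, where $C$ is an absolute constant.

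**Remark 2.7** (Comparison with [15, 16]) These works show that OLS and OMP can behave differently on the same matrix. Theorems 2.2 and 2.4 separate them even when each may use its best matrix. For fixed $K\ge2$, the ratio of their optimal numbers of measurements is unbounded as $n\to\infty$.

**Remark 2.8** (Conditioning) The entries of (2.2) have an enormous dynamic range, and we claim no useful bound on $\xi$. Theorem 2.2 describes what the OLS rule can achieve in exact arithmetic. It is not a design for floating-point computation.

## 3 Proof of Theorem 2.2

We treat $q$ as an infinitely large number. This device has been used to follow other algorithms on badly scaled inputs, notably interior point methods [18].

Let $\mathbb F$ be the field of Puiseux series $\sum_\alpha a_\alpha q^\alpha$ with real coefficients. The exponents of each series are rational, bounded above, and have a common denominator. A series is positive if its leading coefficient is positive. Its *degree* is its largest exponent, with $\deg0=-\infty$. Thus $\deg a<\deg a'$ implies $|a|<|a'|$. The degree of a vector is the largest degree of its entries, which is also the degree of its norm. We write $O(q^\alpha)$ for an element of degree at most $\alpha$.

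We use two standard facts [19, Chapter 2]: $\mathbb F$ is real closed, and real closed fields admit quantifier elimination. By the first, norms, projections and OLS make sense over $\mathbb F$. We will prove that, for all $K$-sparse $\mathbf x\in\mathbb F^n$, all $\mathbf w\in\mathbb F^m$ and all runs,

$$\|\mathbf x_{F^{m-1}}\|_2\le q^{mE+1}\|\mathbf w\|_2.\tag{3.1}$$

**Reduction to (3.1).** This assertion is a first-order formula in $q$ with real parameters $g$. It is therefore equivalent to a Boolean combination of sign conditions on finitely many real polynomials in $q$. The sign of such a polynomial in $\mathbb F$ is its sign at all large real $q$. Hence (3.1) holds over $\mathbb R$ for all large $q$. By Lemma B.1, all minors of $\mathbf A$ are also nonzero for large $q$.

Fix such a $q$, and write $S=T^{m-1}$ and $F=F^{m-1}$. The error $\mathbf x^{m-1}-\mathbf x$ equals $-\mathbf x_F$ outside $S$. On $S$ it equals $\mathbf A_S^\dagger(\mathbf A\mathbf x_F+\mathbf w)$, where $\dagger$ denotes the pseudo-inverse. There are finitely many sets $S$, so (3.1) gives (ii).

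If $\mathbf w=\mathbf 0$, then every run has $T\subseteq T^{m-1}$. Suppose that $\mathbf r^k=\mathbf 0$ while some $j\in T$ is unselected. All later selections are then ties. Since $n\ge m$, the run can be completed without $j$, which is a contradiction. This proves (i). Normalizing the columns only rescales the coordinates of $\mathbf x$ and $\mathbf x^k$, so it preserves (i) and (ii).

**Classification of the iterations.** From now on we work over $\mathbb F$ and suppose that (3.1) fails for some run. Put

$$X_k=\max_{j\in F^k}\deg x_j.$$

This sequence is nonincreasing, and the failure of (3.1) gives

$$F^k\ne\emptyset,\qquad X_k>\deg\mathbf w+mE\qquad(0\le k\le m-1).\tag{3.2}$$

We refer to the selection of $u_k$ as *time* $k$, for $0\le k<2KD$. These times split into $2K$ *periods* of $D$ consecutive times, on each of which $c_k$ is constant. The last time of a period has $c_{k+1}=c_k-1$ and is called *descending*. The other times are *ascending*.

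Let $\mathbf p_k$ be the vector supported on $H_k$, with entry $1$ at height $c_k$, that is orthogonal to $\mathbf B_u$ for all $u\in T^k$. It exists and is unique by Lemma B.1. Call time $k$ *critical* if

$$\deg\langle\mathbf p_k,\mathbf B\mathbf x\rangle<X_k.\tag{3.3}$$

Call it a *miss* if it is ascending, is not critical, and has $u_k\notin T$. Let $N$ be the number of misses.

There are $2K$ descending times. At most $K-1$ times have $u_k\in T$, by (3.2). By Lemma D.3, at most $(K-1)(D-1)$ ascending times are critical. Therefore

$$2KD\le2K+(K-1)D+N.\tag{3.4}$$

It remains to bound $N$.

**Comparison of two misses.** Define the *level* of $j\in\Omega$ by

$$\ell_k(j)=c_k+|\{u\in T^k:u<j\}|.\tag{3.5}$$

Proposition E.4 assigns to each miss $k$ a *label* $J_k\in F^k$ such that $u_k<J_k$ and

$$X_k-\deg x_{J_k}<b^{\ell_k(J_k)+2},\tag{3.6}$$

$$X_k-\deg x_j\ge b^{\ell_k(j)}\qquad(j\in F^k,\ j\ge J_k).\tag{3.7}$$

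Let $k\le k'$ be misses, put $j=J_k$, and suppose that $j\in F^{k'}$ and $J_{k'}\le j$. Then

$$b^{\ell_{k'}(j)}\le X_{k'}-\deg x_j\le X_k-\deg x_j<b^{\ell_k(j)+2},$$

so $\ell_{k'}(j)\le\ell_k(j)+1$. Let $d(I)$ be the number of descending times in an interval $I$. By (3.5),

$$\ell_{k'}(j)-\ell_k(j)=|\{t\in[k,k'):u_t<j\}|-d([k,k')).$$

Every miss $t$ with $J_t\le j$ has $u_t<j$. Consequently,

$$|\{\text{misses }t\in[k,k']:J_t\le j\}|\le d([k,k'))+2.\tag{3.8}$$

**Counting the misses.** Let $I$ be an interval of times, and let $U\subseteq T$ satisfy $U\subseteq F^t$ for all $t\in I$. We claim that

$$|\{\text{misses }t\in I:J_t\in U\}|\le d(I)+2|U|.\tag{3.9}$$

We use induction on $|U|$, and may assume that there is such a miss. Among these misses, let $j$ be the largest label, $k$ the first miss with label $j$, and $k'$ the last miss. Those in $[k,k']$ are bounded by (3.8). Those before $k$ have labels in $U\setminus\{j\}$, and the induction hypothesis applies to them on $I\cap[0,k)$. Adding the two bounds gives (3.9).

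List $T$ as $j_1,j_2,\dots$ in order of selection, with unselected indices last. Let $\nu(t)=|T\cap T^t|$, so that $j_r\in F^t$ exactly when $\nu(t)<r$. Since $r\le K<2^L$, the binary expansion of $r$ partitions $\{0,\dots,r-1\}$ into dyadic intervals, with at most one of each length $2^s$, $0\le s<L$.

For a dyadic interval $Q$, let $U_Q$ consist of those $j_r$ whose partition contains $Q$, and let $I_Q=\{t:\nu(t)\in Q\}$. Then (3.9) applies to $I_Q$ and $U_Q$, and every miss is counted by one such pair. For each fixed length $2^s$, the intervals $I_Q$ are disjoint, and so are the sets $U_Q$. Each length therefore contributes at most $2K+2K$ misses, and

$$N\le4KL.$$

Since $2K+4KL=KD$, inequality (3.4) now gives $2KD\le(2K-1)D$. This contradiction proves (3.1) and the theorem. □

## 4 Conclusion

On a designed matrix and in exact arithmetic, OLS recovers every $K$-sparse signal from $\mathcal O(K\log(K+1))$ noiseless measurements in any dimension. For $K\ge2$, neither basis pursuit nor OMP admits a bound independent of the dimension. We have not determined whether OLS needs the remaining factor $\log K$, nor whether similar bounds hold for matrices of moderate dynamic range.

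## Appendix A

**Proof of Theorem 2.4** On the range of $\mathbf A$, define the norm $\|\mathbf y\|_{\mathbf A}=\min\{\|\mathbf v\|_1:\mathbf A\mathbf v=\mathbf y\}$. Let $\mathbf x\ne\mathbf 0$ be $K$-sparse with entries in $\{0,\pm1\}$. In a successful run, let $j$ be the last support index selected, and let $\mathbf r\ne\mathbf 0$ be the residual just before that selection. Since $\mathbf r$ lies in the range of $\mathbf A$,

$$\gamma:=|\langle\mathbf A_j,\mathbf r\rangle|=\max_i|\langle\mathbf A_i,\mathbf r\rangle|>0.$$

The residual is orthogonal to the other support columns. Hence, whenever $\mathbf A\mathbf v=\mathbf A\mathbf x$,

$$\gamma=|\langle\mathbf A\mathbf x,\mathbf r\rangle|=|\langle\mathbf A\mathbf v,\mathbf r\rangle|\le\gamma\|\mathbf v\|_1.$$

Thus $\|\mathbf A\mathbf x\|_{\mathbf A}\ge1$.

We finish with a volume comparison as in [13]. The sums $\sum_{i\in S}\mathbf A_i$ with $|S|=s$ have norm at most $s$ and mutual distances at least $1$. The open balls of radius $\frac12$ around them are disjoint and lie in the ball of radius $s+\frac12$. So $(n/s)^s\le\binom ns\le(2s+1)^m\le(K+1)^m$. □

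## Appendix B

In Appendices B–E, all matrices are over $\mathbb F$. An empty determinant equals $1$.

**Lemma B.1** (i) The minor of $\mathbf B$ with rows $\eta_1<\dots<\eta_r$ and columns $j_1<\dots<j_r$ has degree $\sum_aj_ab^{\eta_a}$. This degree lies in $[0,b^m)$.

(ii) Let $H=\{c,\dots,c+k\}\subseteq\{0,\dots,m-1\}$, and let $S\subseteq\Omega$ have $k$ elements. There is a unique vector $\mathbf p$ supported on $H$, with $p_c=1$, that is orthogonal to the columns of $\mathbf B_S$. Its entries on $H$ have degrees in $(-b^m,0]$, and for $j\notin S$,

$$\deg\langle\mathbf p,\mathbf B_j\rangle=\sum_{i=1}^jb^{\,c+|\{u\in S:\,u<i\}|}.\tag{B.1}$$

**Proof** By the strict rearrangement inequality, the increasing matching of rows to columns is the unique term of largest degree in the determinant. Its degree is at most $n\sum_{h<m}b^h=b^m-1$. This proves (i).

Cramer's rule now gives existence and uniqueness in (ii), with

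$$p_h=\pm\frac{\det\mathbf B_{H\setminus\{h\},S}}{\det\mathbf B_{H\setminus\{c\},S}},\qquad\langle\mathbf p,\mathbf B_j\rangle=\pm\frac{\det\mathbf B_{H,S\cup\{j\}}}{\det\mathbf B_{H\setminus\{c\},S}}.$$

In the first quotient, the ordered heights of the numerator are at most those of the denominator. This gives the bound on $\deg p_h$. If $v_1<\dots<v_r$ are the elements of $S$ below $j$, the second quotient has degree

$$\sum_{a=1}^rv_a(b^{c+a-1}-b^{c+a})+jb^{c+r},$$

which equals the right side of (B.1). □

For the run in Section 3, put $\phi_k(j)=\sum_{i=1}^jb^{\ell_k(i)}$. Since $\ell_k$ is nondecreasing in $j$,

$$0<\phi_k(j)\le jb^{\ell_k(j)},\qquad\phi_k(j)-\phi_k(i)\ge b^{\ell_k(j)}\quad(i<j).\tag{B.2}$$

At an ascending time $k$, let $\mathbf p_k^+$ be the vector of Lemma B.1(ii) for $S=T^k$ and $H=\{c_k+1,\dots,c_k+k+1\}$. For $j\notin T^k$, formula (B.1) gives

$$\deg\langle\mathbf p_k,\mathbf B_j\rangle=\phi_k(j),\qquad\deg\langle\mathbf p_k^+,\mathbf B_j\rangle=b\,\phi_k(j).\tag{B.3}$$

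## Appendix C

**Lemma C.2** Assume (3.2), and let $k$ be ascending and not critical. Put

$$\mu=\frac{\langle\mathbf p_k^+,\mathbf B\mathbf x\rangle}{\langle\mathbf p_k,\mathbf B\mathbf x\rangle},\qquad s_u=\frac{\langle\mathbf p_k^+,\mathbf B_u\rangle}{\langle\mathbf p_k,\mathbf B_u\rangle}\quad(u\notin T^k).$$

There is a positive $\lambda\in\mathbb F$, independent of $u$, such that

$$\lambda\|\mathbf P^\perp_{T^k\cup\{u\}}\mathbf y\|_2=|\mu-s_u|+O(q^{-1}).\tag{C.1}$$

**Proof** Write $R=b^m$, $\varepsilon=q^{-E}=q^{-3R}$, $X=X_k$, $S=T^k\cup\{u\}$ and $\mathbf z=\mathbf B\mathbf x_{F^k}$. Let $\kappa$ be the entry of $\mathbf p_k^+$ at height $h_{k+1}$. By Lemma B.1, $-R<\deg\kappa\le0$. The vector

$$\mathbf f=(\mathbf p_k^+-s_u\mathbf p_k)/\kappa$$

is supported on $H_{k+1}$, has entry $1$ at $h_{k+1}$, and is orthogonal to the columns of $\mathbf B_S$. Its entries on $H_{k+1}$ are therefore ratios of minors, up to sign. Hence $\deg\mathbf f\le R$, and in the same way $\deg\langle\mathbf f,\mathbf z\rangle\le X+R$.

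Subtract from $\mathbf z$ the combination of the columns of $\mathbf B_S$ that agrees with it on $H_k$, and call the remainder $\mathbf e$. Each entry of $\mathbf e$ outside $H_k$ is a combination of the $x_j$, $j\in F^k$, whose coefficients are signed ratios of minors. So $\deg\mathbf e\le X+R$. Also, $e_{h_{k+1}}=\langle\mathbf f,\mathbf e\rangle=\langle\mathbf f,\mathbf z\rangle$. It follows that

$$\|\mathbf P_S^\perp\mathbf A\mathbf x\|_2\le\sum_{i>k}\varepsilon^i|e_{h_i}|=\varepsilon^{k+1}\big(|\langle\mathbf f,\mathbf z\rangle|+O(q^{X-R})\big).$$

For the reverse inequality, consider the vector $(\varepsilon^{-i}f_{h_i})_{0\le i<m}$. It is orthogonal to the columns of $\mathbf A_S$, has inner product $\langle\mathbf f,\mathbf z\rangle$ with $\mathbf A\mathbf x$, and has norm $\varepsilon^{-k-1}(1+O(q^{-2R}))$. The Cauchy–Schwarz inequality gives

$$\|\mathbf P_S^\perp\mathbf A\mathbf x\|_2\ge\varepsilon^{k+1}\big(|\langle\mathbf f,\mathbf z\rangle|+O(q^{X-R})\big).$$

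By (3.2), $\varepsilon^{-k-1}\|\mathbf w\|_2=O(q^{X-R})$. Thus

$$\varepsilon^{-k-1}\|\mathbf P_S^\perp\mathbf y\|_2=|\langle\mathbf f,\mathbf z\rangle|+O(q^{X-R}).$$

Multiply this identity by $|\kappa|/|\langle\mathbf p_k,\mathbf B\mathbf x\rangle|$, which has degree at most $-X$ because $k$ is not critical. The main term becomes $|\mu-s_u|$, and (C.1) follows. □

## Appendix D

**Lemma D.3** Assume (3.2). At most $K-1$ periods contain a critical time.

**Proof** Suppose that $k_1<\dots<k_K$ are critical times in distinct periods. We form a determinant that stays nonzero under every perturbation of $\mathbf B$ of negative degree, and then find such a perturbation that makes it vanish.

*Step 1: a square system.* Choose $a$ minimizing $a+|F^{k_a}|$, and put $r=|F^{k_a}|\ge1$. Comparison with $a=1$ gives $a+r-1\le K$. Minimality also gives $|F^{k_{a+i}}|\ge r-i$ for $0\le i<r$. Keep these $r$ times and rename them $k_1,\dots,k_r$.

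List $F^{k_1}=\{j_1,\dots,j_r\}$ in order of selection, with unselected indices last. At most $a-1$ of them are selected before time $k_a$, so $j_a\in F^{k_a}$ for every $a$. Write $S_a=T^{k_a}$, $G_a=H_{k_a}$ and $\eta_a=c_{k_a}$. The sets $G_a$ are nested. Since the periods are distinct, their least elements satisfy $\eta_1>\dots>\eta_r$. Define

$$W_{ai}=\det\big[\mathbf B_{G_a,S_a}\ \ \mathbf B_{G_a,\{j_i\}}\big],\qquad1\le a,i\le r.$$

*Step 2: nonsingularity.* Regard the $g_{hj}$ as indeterminates, and let $\Delta_a$ be the leading $a\times a$ minor of $\mathbf W$. Within this minor, the variable $g_{\eta_a,j_a}$ occurs only in $W_{aa}$. Indeed, $\eta_a\notin G_{a'}$ for $a'<a$, and $j_a\notin S_a$. Its coefficient in $\Delta_a$ is

$$\pm q^{\,j_ab^{\eta_a}}\det\mathbf B_{G_a\setminus\{\eta_a\},S_a}\cdot\Delta_{a-1}.$$

By induction, $\Delta_r$ is a nonzero polynomial in $q$ and $g$ with integer coefficients. By algebraic independence, its leading coefficient in $q$ is nonzero at the given $g$.

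Now let $\mathbf B'$ be any matrix such that all entries of $\mathbf B'-\mathbf B$ have negative degree. Then $B'_{hj}=g'_{hj}q^{jb^h}$ with $\deg(g'_{hj}-g_{hj})<0$. Replacing $g$ by $g'$ does not change the leading term of $\Delta_r$. Hence the matrix $\mathbf W'$ formed from $\mathbf B'$ is nonsingular. For the same reason, all minors of $\mathbf B'$ are nonzero.

*Step 3: making the cancellations exact.* Start from $\mathbf B'=\mathbf B$. For $a=1,\dots,r$ in turn, we change one entry in row $\eta_a$ by an element of negative degree, so that

$$\sum_{i=1}^rW'_{ai}x_{j_i}=0.\tag{D.1}$$

Later changes lie outside the rows $G_a$, so they preserve (D.1).

At stage $a$, the matrix $\mathbf B'_{G_a\setminus\{\eta_a\},S_a}$ is invertible. So there is a vector $\mathbf v$ such that $\mathbf v-\mathbf x$ is supported on $S_a$ and $\mathbf B'\mathbf v$ vanishes on $G_a\setminus\{\eta_a\}$. It satisfies $\deg\mathbf v\ge X_{k_a}$. With $\mathbf p=\mathbf p_{k_a}$,

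$$(\mathbf B'\mathbf v)_{\eta_a}=\langle\mathbf p,\mathbf B'\mathbf v\rangle=\langle\mathbf p,\mathbf B\mathbf x\rangle+\langle\mathbf p,(\mathbf B'-\mathbf B)\mathbf v\rangle.$$

Both terms on the right have degree less than $\deg\mathbf v$: the first by (3.3), and the second because $\deg\mathbf p\le0$.

Choose $j$ with $\deg v_j=\deg\mathbf v$, and subtract $(\mathbf B'\mathbf v)_{\eta_a}/v_j$ from $B'_{\eta_a,j}$. This change has negative degree, and afterwards $\mathbf B'\mathbf v$ vanishes on all of $G_a$. Since $\mathbf v-\mathbf x_{F^{k_1}}$ is supported on $S_a$, linearity of the determinant in its last column gives (D.1).

After $r$ stages, $\mathbf W'$ annihilates the nonzero vector $(x_{j_1},\dots,x_{j_r})$. This contradicts Step 2. □

## Appendix E

**Proposition E.4** Assume (3.2), and let $k$ be a miss. Let $J_k$ be the largest index maximizing $\deg x_j+b\phi_k(j)$ over $j\in F^k$. Then $u_k<J_k$, and (3.6) and (3.7) hold.

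**Proof** We omit the subscript $k$ from $J$, $X$, $\ell$ and $\phi$, and use the notation of Lemma C.2. By (B.3) and the fact that $k$ is not critical,

$$\deg s_u=(b-1)\phi(u)>0,\qquad\deg\mu\le\deg x_J+b\phi(J)-X\le b\phi(J).$$

In particular, $\deg(\mu-s_J)\le b\phi(J)$. For an unselected $u>J$, (B.2) and $b-1=n$ give

$$\deg s_u-b\phi(J)=n\big(\phi(u)-\phi(J)\big)-\phi(J)\ge nb^{\ell(u)}-Jb^{\ell(J)}>0.$$

Thus $|\mu-s_u|$ has positive degree, larger than that of $|\mu-s_J|$. By (C.1), OLS does not select $u$. Since $u_k\notin T$, we conclude that $u_k<J$.

To prove (3.6), take $i\in F^k$ with $\deg x_i=X$. The choice of $J$ gives

$$X-\deg x_J\le b\big(\phi(J)-\phi(i)\big)<b\phi(J)<b^{\ell(J)+2}.$$

If $j\in F^k$ and $j>J$, the choice of $J$ also gives

$$X-\deg x_j\ge\deg x_J-\deg x_j>b\big(\phi(j)-\phi(J)\big)\ge b^{\ell(j)}.\tag{E.1}$$

This is (3.7) for $j>J$.

Suppose finally that (3.7) fails for $j=J$. For $i\in F^k$ with $i<J$, (B.2) then gives

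$$\deg x_i+\phi(i)\le X+\phi(J)-b^{\ell(J)}<\deg x_J+\phi(J).$$

The inequality between the outer terms persists when $\phi$ is replaced by $b\phi$. Together with (E.1), this shows that $J$ is the unique maximizer over $F^k$ of both $\deg x_j+\phi(j)$ and $\deg x_j+b\phi(j)$.

By (B.3), the term with index $J$ therefore dominates both the numerator and the denominator of $\mu$. Hence $\deg(\mu-s_J)<\deg s_J$. On the other hand, $u_k<J$ gives $\deg(\mu-s_{u_k})=\deg s_J>0$. By (C.1), selecting $J$ leaves a strictly smaller residual than selecting $u_k$, which contradicts the OLS rule. □
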